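\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bde}{\bm{\delta}}
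\newcommand{\bxi}{\bm{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Fit}{\mathbf{Fit}}
\newcommand{\Viol}{\mathbf{Viol}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\title{On the Price of Bandwidth in Distributed Online Convex Optimization:\\ Dynamic Regret and Fit against Oblivious Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed online convex optimization with time-varying local constraints in dimension $d$, over a network of diameter $\tau$ whose links carry $b\ge1$ bits per round. The regret bounds of existing compressed methods are multiplied by a factor of order at least $\sqrt{d/b}$. We show that the price of bandwidth is only additive, provided that the Lipschitz convex losses and constraints are fixed in advance and the agents share a random seed. Given the horizon $T$ and a bound $P-1$ on the path length of the benchmark, our algorithm guarantees every agent expected dynamic regret $O(\sqrt{\tau TP})+\tilde O((\tau+d/b)\sqrt d\,P)$. Its expected fit is $\tilde O((\tau+d/b)\sqrt d\,P)$. The constant in the first term is absolute, even for $b=1$. Slater's condition is not needed, and local computation is not restricted. For path networks and the Euclidean ball with $d\ge3$, we prove lower bounds for all randomized protocols. Together with a simpler algorithm for short horizons, these results determine the minimax worst-agent regret and the minimax fit, up to logarithmic factors, jointly in $T,P,d,\tau$ and $b$. We also show that deterministic protocols cannot avoid the factor $\sqrt{d/b}$ in worst-agent static regret.
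\end{abstract}

\section{Introduction}
Online Convex Optimization (OCO) \cite{zinkevich} models tasks, such as tracking and resource allocation, in which a decision has to be made before its cost is known. In a network, the costs and constraints are observed by different agents. Sharma et al.\ \cite{sharma} formulated this problem with time-varying local constraints and a moving benchmark. Their notion of \emph{fit} evaluates the constraints of every agent at the actions of every other agent. Each agent is therefore asked to respect constraints that it never sees.

This raises a basic question: \emph{how many bits must an agent be told, per round, to follow the optimum of a problem held by others?} The algorithm of \cite{sharma} sends a real vector in $\R^d$ over each link in each round. A link of capacity $b$ needs at least $d/b$ rounds to deliver such a vector, and a feedback delay of $d/b$ rounds multiplies the regret by $\sqrt{d/b}$. Sending a $b$-bit random approximation instead multiplies the variance of the gradients by $d/b$, which leads to the same factor. We show that a combination of the two removes this factor, and we identify the cost that remains.

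\subsection{Related Work}
\textbf{Dynamic Regret and Fit:} For a single learner, the optimal regret against comparators of path length $P-1$ is of order $\sqrt{TP}$ \cite{zinkevich,ader}. Distributed versions were studied in \cite{shahrampour,sharma,yi}. For bounded path length, balancing the bounds of \cite{sharma} gives $O(T^{3/4})$ regret and fit. For one learner with adversarial constraints, $O(\sqrt T)$ static regret and $\tilde O(\sqrt T)$ violation were obtained in \cite{sinha}, with geometric refinements in \cite{balasundaram,sarkar}. With real-valued messages, the dependence of the worst agent's static regret on the spectral gap was nearly determined in \cite{wan}.

\textbf{Compressed Communication:} Distributed online learning with compressed messages is studied in \cite{tu,yang1,yang2}, and with constraints in \cite{kzhang}. For compressors of ratio $\delta$, matching bounds of order $\sqrt{T/\delta}$ are given in \cite{yang1}. A $b$-bit quantizer has $\delta=O(b/d)$. The factor $\sqrt{d/b}$ also appears when each gradient is encoded separately \cite{mayekar,hoeven}. These results concern classes of compressors or encoders rather than all $b$-bit protocols, so they do not conflict with ours. Randomized low-switching learners \cite{sherman} make few updates, but each update is a full vector that has to take effect at once.

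\textbf{Communication Complexity:} The number of bits needed to solve one fixed convex problem is studied in \cite{tsitsiklis,vempala}. Our lower bound uses the additional requirement that the agents be nearly feasible at most times.

\textbf{Techniques:} Our potential is a Gaussian version of the Steiner point of a work function, from convex body chasing \cite{sellke,argue}. We analyze it by a change of measure of the kind used in \cite{abernethy19}. Centralized bounds of order $\sqrt d$ for a fixed target appear in \cite{sakaue1,gupta,sakaue2}; the last two also add curvature along observed directions. The geometric reweighting of the constraints follows the idea of \cite{sinha}. The one-bit estimator is a form of the hemisphere mechanism of \cite{duchi}, and interleaving copies of a learner is due to \cite{weinberger}.

\subsection{Our Contributions}
Let
\begin{equation}\label{eq:xi}
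\Delta\triangleq\tau+\frac db,\qquad \Xi\triangleq\min\big\{T,\ \sqrt{\Delta TP},\ \Delta\sqrt d\,P\big\}.
\end{equation}
We assume that the functions are fixed in advance, that $T$, $P$ and the graph are known, and that the agents share a random seed.
\begin{itemize}
\item On every connected network, we obtain expected regret $68\sqrt{\tau TP}+\tilde O(\Xi)$ for every agent, together with expected fit $\tilde O(\Xi)$ (Theorem \ref{thm:upper}). The method sends one-bit sketches quickly and accurate sums slowly. The sketches make the actions noisy, which is costly for nonsmooth functions. The main step is to show that sampling one round per block is enough to learn in which directions the noise is costly, and to pay for it.
\item On paths and other networks with a bottleneck, for the Euclidean ball with $d\ge3$, we prove matching lower bounds (Theorem \ref{thm:lower}). The minimax fit is $\tilde\Theta(\Xi)$, and the minimax regret of the worst agent is $\tilde\Theta(\min\{T,\sqrt{\tau TP}\}+\Xi)$. These bounds allow arbitrary encoding, memory and interaction.
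\item On the same networks, when $d>16b$ and $T\ge d/b$, every deterministic protocol has worst-agent static regret $\Omega(\sqrt{dT/b})$ (Theorem \ref{thm:det}).
\end{itemize}
For example, two agents joined by a one-bit link, with $P=1$, have the following minimax rates, up to logarithmic factors.
\begin{center}
\begin{tabular}{l|cccc}
 & $T\le d$ & $d\le T\le d^2$ & $d^2\le T\le d^3$ & $T\ge d^3$\\ \hline
Regret & $T$ & $\sqrt{dT}$ & $d^{3/2}$ & $\sqrt T$\\
Fit & $T$ & $\sqrt{dT}$ & $d^{3/2}$ & $d^{3/2}$
\end{tabular}
\end{center}

\subsection{Paper Organization and Notations}
Section \ref{sec:problem} states the problem, and Section \ref{sec:background} collects the assumptions and tools. The algorithm is in Section \ref{sec:alg} and the bounds are in Section \ref{sec:bounds}. Section \ref{sec:conc} concludes. Proofs are in the appendices.

\textbf{Notations:} Vectors and matrices are in bold. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $[\cdot]_+$ for the componentwise positive part, and $\mathcal P_\X$ for Euclidean projection onto $\X$. Also, $[n]=\{1,\dots,n\}$. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log(ndT)$.

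\section{Problem Formulation}\label{sec:problem}
There are $n\ge2$ agents and $T\ge2$ rounds. In round $t$, agent $i$ chooses $\x_{i,t}\in\X\subseteq\R^d$. It then learns its own loss $f_{i,t}:\X\to\R$ and constraint function $g_{i,t}:\X\to\R^m$. Finally, it sends a string of $b\ge1$ bits to each neighbor. There is no other communication. With $f_t\triangleq\frac1n\sum_i f_{i,t}$, the benchmark of \cite{sharma} is a selection
\begin{equation}\label{eq:bench}
\x_t^*\in\argmin_{\x\in\X}\{f_t(\x)\mid g_{i,t}(\x)\le\mathbf0,\ \forall\, i\in[n]\}.
\end{equation}

\subsection{Performance Metrics - Dynamic Regret and Fit}
For a comparator sequence $\{\bu_t\}$, the regret of agent $j$ and the network regret are
\[
\Reg_{j,T}\triangleq\sum_{t=1}^T\big[f_t(\x_{j,t})-f_t(\bu_t)\big],\qquad \Reg_T\triangleq\frac1n\sum_{j=1}^n\Reg_{j,T}.
\]
The choice $\bu_t=\x_t^*$ gives the dynamic regret of \cite{sharma}. A constant sequence gives static regret. The fit is
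\[
\Fit_T\triangleq\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n\Big\|\Big[\sum_{t=1}^Tg_{i,t}(\x_{j,t})\Big]_+\Big\|.
\]
We bound a stronger quantity, in which violations cannot cancel over time:
\[
\Viol_{j,T}\triangleq\sum_{t=1}^Th_t(\x_{j,t}),\qquad h_t\triangleq\frac1n\sum_{i=1}^nh_{i,t},\qquad h_{i,t}(\x)\triangleq\|[g_{i,t}(\x)]_+\|.
\]
By the triangle inequality, $\Fit_T\le\frac1n\sum_j\Viol_{j,T}$.

\section{Background and Assumptions}\label{sec:background}
\subsection{Network}
\noindent\textbf{Assumption A:} The communication graph is undirected and connected, has diameter $\tau$, and is known to the agents. The agents have a common source of randomness.

\medskip
We call $4\tau$ consecutive rounds a \emph{slot}. The following is a standard pipelining fact.

\begin{lemma}\label{lem:pipe}
Suppose each agent holds two nonnegative integers. In each slot, all agents can learn the next $\tau b$ binary digits of each of the two network-wide sums, starting from the least significant. Either sum may be replaced by a new one at the start of a slot.
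\end{lemma}
We refer to these two streams of digits as the \emph{fast lane} and the \emph{slow lane}.

\subsection{Local Objective Functions and Constraints}
\noindent\textbf{Assumption B:}
\begin{enumerate}
\item[(B1)] $\X$ is convex and compact, contains $\mathbf0$, and has diameter at most $1$.
\item[(B2)] Each $f_{i,t}$ and each component of $g_{i,t}$ is convex. The maps $f_{i,t},g_{i,t}$ are $1$-Lipschitz.
\item[(B3)] The comparators $\bu_t\in\X$ satisfy $g_{i,t}(\bu_t)\le\mathbf0$ for all $i,t$, and $\sum_{t<T}\|\bu_{t+1}-\bu_t\|\le P-1$. The integers $T$ and $P\in[T]$ are known.
\item[(B4)] The adversary is oblivious: the functions and comparators are arbitrary, but are fixed before the agents' randomness is drawn.
\end{enumerate}
Other diameters and Lipschitz constants are handled by rescaling. The functions $h_{i,t}$ are convex and $1$-Lipschitz, and $0\le h_{i,t}\le1$ by (B3). In particular, regret and violation never exceed $T$. We write $\nabla f_{i,t},\nabla h_{i,t}$ for fixed measurable selections of subgradients of norm at most $1$, and $\nabla f_t,\nabla h_t$ for their averages over $i$.

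\subsection{Gaussian Smoothing}
Fix $M,\nu>0$ and let $\p\sim\mathcal N(\mathbf0,\nu^2\mathbf I)$. For a continuous convex $W:\X\to\R$, define
\[
\F(W)\triangleq\E_\p\min_{\x\in\X}\Big\{W(\x)+\frac M2\|\x\|^2-\ip{\p}{\x}\Big\}.
\]
The functional $\F$ is concave and is $1$-Lipschitz in the supremum norm. Let $\z=\z(\p)$ be the minimizer above. It is the gradient of the conjugate of an $M$-strongly convex function. Hence it is $1/M$-Lipschitz, and its Jacobian satisfies $\mathbf0\preceq\nabla\z\preceq\mathbf I/M$ almost everywhere. Define
\begin{equation}\label{eq:yH}
\y\triangleq\E_\p\z\in\X,\qquad \bH\triangleq\E_\p\nabla\z=\nu^{-2}\,\E_\p[\z\p^\top].
\end{equation}
The last equality is Gaussian integration by parts. Note that $\mathbf0\preceq\bH\preceq\mathbf I/M$.

\begin{lemma}\label{lem:smooth}
Let $\kappa\ge1$, $\eps=e^{-\kappa^2/2}$, $r>0$, $\nu=6\kappa r$, $M\ge r$ and $\|\q\|\le r$.
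\begin{enumerate}
\item[(i)] $\F(W+\ip{\q}{\cdot-\y})\ge\F(W)-\q^\top\bH\q-\eps r$.
\item[(ii)] If $\psi=[c_0+\ip{\q}{\cdot}]_+$ is at most $r$ on $\X$, then $\F(W+\psi)\ge\F(W)+\frac12\E_\p\psi(\z)-\eps r$.
\item[(iii)] The point $\x=\mathcal P_\X(\y-\bH\q)$ is within $\eps$ of $\y-\bH\q$. For every nonnegative, convex, $1$-Lipschitz $\psi$ and every $\bde\in\R^d$,
\[
\psi(\x)\le\tfrac76\E_\p\psi(\z)+\eps,\qquad
\ip{\bde}{\x-\y}\le\tfrac12\E_\p[\ip{\bde}{\z-\x}]_++\tfrac32\eps\|\bde\|.
\]
\end{enumerate}
\end{lemma}

\section{Distributed Two-Lane Algorithm}\label{sec:alg}
Set $\eps=T^{-2}$, $\kappa=2\sqrt{\ln T}$, and
\begin{equation}\label{eq:par1}
w=\lceil\log_2(4ndT^2+1)\rceil,\qquad N=\Big\lceil\frac{(3d+1)w}{\tau b}\Big\rceil,\qquad J=4\tau N\le4\tau+\frac{16dw}b.
\end{equation}
A \emph{block} consists of $N$ slots, that is, $J$ rounds. The remaining parameters are
\begin{equation}\label{eq:par2}
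r=18J,\quad \nu=6\kappa r,\quad M=\nu(\sqrt d+\kappa),\quad \Gamma=4MP,\quad \omega_0=\min\Big\{1,M\sqrt{\frac{P}{72\tau T}}\Big\}.
\end{equation}
Thus $M\ge12r$. The last block is completed with zero functions and a constant comparator.

Two copies of Algorithm \ref{alg} are run, one on the odd blocks and one on the even blocks. Each copy has a convex function $W$, a loss weight $\omega$ and a counter $S$, known identically to all agents. In a block, $\y$ and $\bH$ are computed from $W$ by \eqref{eq:yH}, and all agents play the same actions $\x_t$. Let $\ba_{i,t}=\nabla f_{i,t}(\y)$ and $\ba_t=\nabla f_t(\y)$.

\textbf{Fast lane.} At the end of a slot, let $\bar\ba_i$ be the average of $\ba_{i,t}$ over that slot. The following is repeated $\tau b$ times independently. The common randomness selects a uniform agent $I$ and a uniform unit vector $\bxi$. Agent $I$ draws $\zeta\in\{\pm1\}$ with mean $\|\bar\ba_I\|\sign\ip{\bar\ba_I}{\bxi}$. These $\tau b$ signs are broadcast in the next slot, by giving each its own digit in Lemma \ref{lem:pipe}. Every agent turns each sign into the \emph{sketch}
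\[
\frac{4}{b\beta_d}\,\zeta\bxi,\qquad\text{where }\beta_d\triangleq\E|\xi_1|\ge(2d)^{-1/2}.
\]
For $t$ in the $s$-th slot of a block, $\hat\bth_t$ is the sum of the sketches of slots $1,\dots,s-2$ of that block. If this sum has norm greater than $3J$, we set $\hat\bth_t=\mathbf0$ instead.

\textbf{Slow lane.} The common randomness selects a uniform round $\sigma$ of the block, independently of the sketches. The \emph{summary} of the block is
\[
\bth=\sum_{t\in\text{block}}\ba_t,\qquad \bde=\nabla f_\sigma(\x_\sigma)-\ba_\sigma,\qquad \bc=\nabla h_\sigma(\x_\sigma),\qquad v=h_\sigma(\x_\sigma).
\]
It defines the convex function $\phi=\phi^{(1)}+\phi^{(2)}+\phi^{(3)}$, where
\begin{equation}\label{eq:phi}
\phi^{(1)}(\x)=\omega\ip{\bth}{\x-\y},\quad
\phi^{(2)}(\x)=\omega J[\ip{\bde}{\x-\x_\sigma}]_+,\quad
\phi^{(3)}(\x)=J[v+\ip{\bc}{\x-\x_\sigma}]_+.
\end{equation}
Each of the $3d+1$ entries of $(\bth/J,\bde,\bc,v)$ is an average of locally known numbers in $[-2,2]$. Every agent rounds its numbers down to multiples of $\eps/d$ and encodes them as integers in $[0,4dT^2]$. It packs these into consecutive fields of $w$ digits. No field overflows in the network-wide sum, so the rounded summary is delivered during the following block. We mark rounded quantities by a tilde. Then
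\begin{equation}\label{eq:round}
0\le\tilde v\le v\le\tilde v+\eps,\qquad \sup_\X|\tilde\phi-\phi|\le4J\eps\le\eps r.
\end{equation}

\begin{algorithm}[t]
\caption{Distributed OCO with $b$-bit links (one of the two copies)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize}: $W\equiv0$, $\omega=\omega_0$, $S=0$
\For{each block of this copy}
\State Compute $\y,\bH$ from \eqref{eq:yH}
\For{each round $t$ of the block}
\State Play $\x_t=\mathcal P_\X(\y-6\omega\bH\hat\bth_t)$, and exchange sketches \hfill (Fast lane)
\EndFor
\State While the other copy plays, obtain $\tilde\phi$ and $\tilde v$ \hfill (Slow lane)
\State $W(\cdot)\gets\min_{\x\in\X}\{W(\x)+\tilde\phi(\x)+2M\|\cdot-\x\|\}$, \ $S\gets S+J\tilde v$
\If{$S\ge6\Gamma$}
\State $W\gets0$, \ $S\gets0$, \ $\omega\gets\omega/2$ \hfill (Restart)
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Short horizons.} We also use a simpler variant, with no fast lane. It keeps a point $\y$ instead of $W$, equal to $\mathbf0$ initially and after each restart. It plays $\y$ throughout the block and updates $\y\gets\mathcal P_\X(\y-\eta(\omega\tilde\bth/J+\tilde\bc))$. The restart rule is unchanged, and the parameters are $\eta=\sqrt{JP/(2T)}$, $\Gamma=10\sqrt{JTP}$ and $\omega_0=1$.

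\begin{rem}
The sketches are discarded after each block, so their noise does not accumulate. Their role is to make the \emph{mean} action react within $O(\tau)$ rounds. If the noise around the mean increases a loss or violates a constraint, the terms $\phi^{(2)}$ and $\phi^{(3)}$ raise $\F(W)$ by a comparable amount. The first of these terms is charged to the comparator's own loss. The second vanishes at feasible points.
\end{rem}

\begin{rem}
Each agent evaluates one subgradient per round, and two more subgradients and one constraint value per block. The integrals \eqref{eq:yH} are taken to be exact. We measure communication only and make no claim about running time.
\end{rem}

\section{Dynamic Regret and Fit Bounds}\label{sec:bounds}
\subsection{Some Intermediate Results}
In this subsection, Assumptions A and B hold and $T\ge J$. The completed horizon is then at most $2T$. For $t$ in the $s$-th slot of a block, let $\bth_t$ be the sum of $\ba_{t'}$ over slots $1,\dots,s-2$ of the block. Write $\E'$ for expectation conditional on all earlier blocks. By (B4), the quantities $\omega,\y,\bH$ and all $\ba_{i,t}$ in the block are fixed under this conditioning.

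\begin{lemma}[Sketch Error]\label{lem:sketch}
For every $t$, $\|\hat\bth_t\|\le3J$ and $\|\E'\hat\bth_t-\bth_t\|\le2J/T$.
\end{lemma}

For a given block, let $\bu$ be the comparator in its first round, and let $C$ be the path length of the comparators within the block. Define
\begin{equation}\label{eq:Q}
Q\triangleq-3\omega\bth^\top\bH\bth+\frac{36\omega\tau J}M+J\ip{\bde}{\x_\sigma-\y}-\ip{\bth}{\bu-\y}-J[\ip{\bde}{\bu-\x_\sigma}]_+.
\end{equation}
This quantity bounds the regret of the block in expectation.

\begin{lemma}[One Block]\label{lem:block}
We have $Q\ge-6J$ and
\[
\E'\sum_{t\in\mathrm{block}}[f_t(\x_t)-f_t(\bu_t)]\le\E'Q+JC+\frac JT,\qquad
\E'\sum_{t\in\mathrm{block}}h_t(\x_t)=J\,\E'v.
\]
\end{lemma}

A \emph{stage} is a maximal run of blocks of one copy with the same weight $\omega$. We index the quantities of different blocks by $k$. The next bound holds for every outcome of the randomness.

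\begin{lemma}[One Stage]\label{lem:stage}
In every stage, $\ \omega\sum_kQ_k+\frac J3\sum_kv_k\le\Gamma$.
\end{lemma}

A stage that ends in a restart therefore has a negative sum $\sum_kQ_k$. This credit pays for halving the weight of the losses in the next stage.

\begin{lemma}[Restarts]\label{lem:restart}
Suppose that $\Gamma\ge6J$, $\omega_0\le1$, and the conclusions of Lemmas \ref{lem:block} and \ref{lem:stage} hold for some quantities $Q_k$. Then, for every agent $j$,
\[
\E\,\Reg_{j,T}\le2\Gamma/\omega_0+JP+2,\qquad \E\,\Viol_{j,T}\le14\,\Gamma\log_2(2T).
\]
\end{lemma}

\subsection{Dynamic Regret and Fit Bounds}
\begin{theorem}\label{thm:upper}
Suppose Assumptions A and B hold, and let $b\ge1$. For every agent $j$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\,\Reg_{j,T}\le68\sqrt{\tau TP}+9MP,\qquad \E\,\Viol_{j,T}\le56\,MP\log_2(2T),
\end{equation}
where
\[
M=O\Big(\big(\tau+\tfrac db\log(ndT)\big)\big(\sqrt{d\log T}+\log T\big)\Big).
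\]
The short-horizon variant satisfies
\begin{equation}\label{eq:short}
\E\,\Reg_{j,T}\le22\sqrt{JTP},\qquad \E\,\Viol_{j,T}\le140\sqrt{JTP}\,\log_2(2T).
\end{equation}
The same bounds hold for $\E\,\Reg_T$ and $\E\,\Fit_T$, respectively.
\end{theorem}

\begin{rem}\label{rem:choice}
Use Algorithm \ref{alg} when $T\ge\Delta dP$, and the variant otherwise. Together with the trivial bound $T$, this gives expected regret $68\min\{T,\sqrt{\tau TP}\}+\tilde O(\Xi)$ and expected fit $\tilde O(\Xi)$. In particular, if $T\ge d^3P/\tau$, then one bit per link per round gives regret $\tilde O(\sqrt{\tau TP})$.
\end{rem}

\subsection{Lower Bounds}
We say that a network of diameter $\tau$ has a \emph{bottleneck} if it contains two sets $\cA,\cB$ of at least $n/4$ agents each, at distance at least $\tau/2$, which are disconnected by removing a single edge. We call this edge the \emph{bridge}. Every path has a bottleneck: take its first and last $\lceil n/4\rceil$ nodes. Below, a protocol may use complete knowledge of the revealed local functions, unlimited memory and computation, and any encoding.

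\begin{theorem}\label{thm:lower}
Let the network have a bottleneck, and let $\X$ be the ball of radius $1/2$ about the origin in $\R^d$, with $d\ge3$. There is an absolute constant $c>0$ such that, for all $b\ge1$ and $P\in[T]$ and every randomized protocol, each of the following holds on some instance. The instance satisfies Assumption B, with $\bu_t=\x_t^*$ a selection of minimizers in \eqref{eq:bench}.
\begin{enumerate}
\item[(i)] $\E\,\Reg_T=\E\,\Fit_T\ge c\,\Xi/(\ln d)^{3/2}$.
\item[(ii)] $\max_j\E\,\Reg_{j,T}\ge c\min\{T,\sqrt{\tau TP}\}$.
\item[(iii)] $\E\,\Reg_T\ge c\sqrt{TP}$.
\end{enumerate}
\end{theorem}

Combining this theorem with Remark \ref{rem:choice} gives the minimax rates.

\begin{corollary}
In the setting of Theorem \ref{thm:lower}, under Assumptions A and B, the minimax value of $\max_j\E\,\Reg_{j,T}$ is $\tilde\Theta(\min\{T,\sqrt{\tau TP}\}+\Xi)$, and that of $\E\,\Fit_T$ is $\tilde\Theta(\Xi)$. One protocol attains both.
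\end{corollary}

\begin{rem}
The hard instances are nonsmooth, and their minimizers need not be unique. For the averaged regret $\Reg_T$, we do not claim that the factor $\sqrt\tau$ in the first term is necessary.
\end{rem}

\begin{rem}
The corollary gives a data rate for feasibility. Let $\varrho=P/T$ be the drift per round, and suppose $d/b\ge\tau$. Up to logarithmic factors, a small average fit $\gamma$ is attainable exactly when
\[
b\gtrsim\frac{d\varrho}{\gamma}\,\min\Big\{\frac1\gamma,\sqrt d\Big\}.
\]
Describing the benchmark path to accuracy $\gamma$ takes only $\tilde O(d\varrho/\gamma)$ bits per round on average. The additional factor arises because no agent knows that path.
\end{rem}

Finally, randomization cannot be dropped from Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:det}
Let the network and $\X$ be as in Theorem \ref{thm:lower}, with $d>16b$ and $T\ge d/b$. For every deterministic protocol, there is an instance satisfying Assumption B, with linear losses, no constraints and a constant comparator, on which $\max_j\Reg_{j,T}\ge c\sqrt{dT/b}$. Here $c>0$ is absolute.
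\end{theorem}

\section{Conclusion}\label{sec:conc}
We studied distributed OCO with time-varying local constraints over links of finite capacity. Against an oblivious adversary, with common randomness and a known bound on the path length, a bandwidth of $b$ bits adds at most $\tilde O(d^{3/2}P/b)$ to our regret and fit bounds, and leaves the $\sqrt T$ term unchanged. On networks with a bottleneck, the resulting worst-agent regret and fit are optimal up to logarithmic factors. We have not determined the rates against adversaries that react to past actions, or on networks whose cuts contain many edges. A computationally light implementation is also left open.

\appendix
\section{Proof of Intermediate Lemmas}
\subsection{Proof of Lemma \ref{lem:pipe}}
Fix a breadth-first spanning tree. Its depth is at most $\tau$. Split the $2\tau b$ required digits into $2\tau$ chunks of $b$ digits, ordered from low to high within each sum. A node at depth $j\ge1$ sends chunk $k$ of its subtree sum to its parent in round $k+\tau-j$ of the slot. This is possible because its children sent chunk $k$ one round earlier, and the low digits of a sum depend only on the low digits of the summands. The root sends chunk $k$ down the tree in round $k+\tau$. Every node has it by round $k+2\tau-1<4\tau$. Each edge carries at most one chunk per round in each direction. \qed

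\subsection{Proof of Lemma \ref{lem:smooth}}
Write $\ip{\p}{\q}/\nu^2=\alpha Z$, where $Z\sim\mathcal N(0,1)$ and $\alpha=\|\q\|/\nu\le1/(6\kappa)$. We use the standard bounds $\Pr(|Z|>\kappa)\le\eps$ and $\E[|Z|\mathbf 1\{|Z|>\kappa\}]\le\eps$. The density of $\p+\q$ relative to that of $\p$ is $e^{\alpha Z-\alpha^2/2}$, which is at least $1/2$ when $|Z|\le\kappa$. Hence, for bounded $\Phi\ge0$ and any $\|\q\|\le r$,
\begin{equation}\label{eq:shift}
\E\Phi(\p)\le2\,\E\Phi(\p+\q)+\eps\sup\Phi.
\end{equation}

(i) Let $G(\lambda)=\F(W+\lambda\ip{\q}{\cdot-\y})$ for $\lambda\in[0,1]$. Then $G'(\lambda)=\E\ip{\q}{\z(\p-\lambda\q)-\y}$, so $G'(0)=0$. Applying \eqref{eq:shift} with the shift $\lambda\q$ gives
\[
-G''(\lambda)=\E[\q^\top\nabla\z(\p-\lambda\q)\,\q]\le2\q^\top\bH\q+\eps r^2/M.
\]
Taylor's formula and $M\ge r$ give the claim.

(ii) Let $\ell=c_0+\ip{\q}{\cdot}$, and let $G_\p(\lambda)$ be the minimum over $\X$ of $W+\lambda\ell+\frac M2\|\cdot\|^2-\ip{\p}{\cdot}$. This function of $\lambda$ is concave, with derivative $\ell(\z(\p-\lambda\q))$. Therefore
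\[
\max_{\lambda\in[0,1]}G_\p(\lambda)=G_\p(0)+\int_0^1\psi(\z(\p-\lambda\q))\,d\lambda.
\]
Since $\psi\ge\lambda\ell$ for all $\lambda\in[0,1]$, the expectation of the left side is at most $\F(W+\psi)$. By \eqref{eq:shift}, the integrand has expectation at least $\frac12\E\psi(\z)-\frac12\eps r$.

(iii) Let $\chi=\alpha Z\mathbf 1\{|Z|\le\kappa\}$, so that $\E\chi=0$ and $|\chi|\le1/6$. Then $\x'=\E[(1-\chi)\z]$ is a weighted average of points of $\X$, and so lies in $\X$. By \eqref{eq:yH}, $\y-\bH\q=\E[(1-\alpha Z)\z]$. This point is within $\eps$ of $\x'$, since $\|\z\|\le1$. Its projection $\x$ is therefore within $\eps$ of both $\y-\bH\q$ and $\x'$. Jensen's inequality gives $\psi(\x')\le\frac76\E\psi(\z)$, which proves the first inequality.

For the second, note that $\x'-\y=-\E[\chi(\z-\y)]$ and that $\ip{\bde}{\z-\y}$ has mean zero. Thus
\begin{align*}
|\ip{\bde}{\x-\y}|&\le\tfrac16\E|\ip{\bde}{\z-\y}|+\eps\|\bde\|=\tfrac13\E[\ip{\bde}{\z-\y}]_++\eps\|\bde\|\\
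&\le\tfrac13\E[\ip{\bde}{\z-\x}]_++\tfrac13|\ip{\bde}{\x-\y}|+\eps\|\bde\|.
\end{align*}
Rearranging completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:sketch}}
By rotational symmetry, $\E[\|\ba\|\sign(\ip{\ba}{\bxi})\bxi]=\beta_d\ba$ for every $\ba$. The $\tau b$ sketches of a slot therefore have total mean $\frac{4\tau}n\sum_i\bar\ba_i=\sum_{t\in\text{slot}}\ba_t$. So the sum $\mathbf s$ of the sketches, before truncation, has mean $\bth_t$, and $\|\bth_t\|\le J$.

Conditionally on the earlier blocks, $\mathbf s$ is a sum of at most $N\tau b$ independent vectors of norm at most $4\sqrt{2d}/b$. The squares of these bounds add up to at most
\[
\frac{32dN\tau}b=\frac{2dJ^2}{N\tau b}\le\frac{J^2}{\kappa^2},
\]
because $N\tau b\ge6d\log_2T\ge2d\kappa^2$. Hence $\E'\|\mathbf s\|^2\le2J^2$. The bounded differences inequality \cite{blm} bounds the probability of exceeding the mean by $a$ by $\exp(-2a^2/\sum_lc_l^2)$, where $c_l$ bounds the effect of the $l$-th variable. For $\|\mathbf s\|$ we have $\sum_lc_l^2\le4J^2/\kappa^2$. Taking $a=J$ gives $\Pr(\|\mathbf s\|>3J)\le e^{-\kappa^2/2}=\eps$. By Cauchy--Schwarz, truncation moves the mean by at most $\sqrt{2J^2\eps}\le2J/T$. \qed

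\subsection{Proof of Lemma \ref{lem:block}}
Since $\|\bth\|\le J$, $\|\bde\|\le2$ and $\|\bH\|\le1/M$, we have $Q\ge-3J^2/M-5J\ge-6J$.

Let $\bde_t=\nabla f_t(\x_t)-\ba_t$. Convexity gives
\[
f_t(\x_t)\le f_t(\y)+\ip{\ba_t+\bde_t}{\x_t-\y}.
\]
It also gives both $f_t(\bu)\ge f_t(\y)+\ip{\ba_t}{\bu-\y}$ and
\[
f_t(\bu)\ge f_t(\x_t)+\ip{\ba_t+\bde_t}{\bu-\x_t}\ge f_t(\y)+\ip{\ba_t}{\bu-\y}+\ip{\bde_t}{\bu-\x_t}.
\]
Using the larger of these two lower bounds,
\begin{equation}\label{eq:onestep}
f_t(\x_t)-f_t(\bu)\le\ip{\ba_t}{\x_t-\y}+\ip{\bde_t}{\x_t-\y}-\ip{\ba_t}{\bu-\y}-[\ip{\bde_t}{\bu-\x_t}]_+.
\end{equation}
The round $\sigma$ is uniform and independent of the actions in the block. The last three terms of \eqref{eq:onestep}, summed over the block, therefore have the same expectation as the last three terms of \eqref{eq:Q}. The identity for $v$ follows in the same way.

For the first term, note that $\|6\omega\hat\bth_t\|\le r$. Lemma \ref{lem:smooth}(iii) and Lemma \ref{lem:sketch} give
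\[
\E'\ip{\ba_t}{\x_t-\y}\le-6\omega\ba_t^\top\bH\bth_t+\frac{12J}{MT}+\eps\le-6\omega\ba_t^\top\bH\bth_t+\frac1T.
\]
Expand $\bth^\top\bH\bth$ over ordered pairs of slots. Pairs at least two slots apart contribute $2\sum_t\ba_t^\top\bH\bth_t$. There are at most $3N$ other pairs, and each contributes at most $(4\tau)^2/M$. Hence
\[
-6\omega\sum_t\ba_t^\top\bH\bth_t\le-3\omega\bth^\top\bH\bth+\frac{36\omega\tau J}M.
\]
Finally, replacing $\bu$ by $\bu_t$ costs at most $C$ per round. \qed

\subsection{Proof of Lemma \ref{lem:stage}}
Consider one block. The functions $3\phi^{(l)}$ have slopes of norm at most $6J\le r$, and $3\phi^{(2)},3\phi^{(3)}\le6J$ on $\X$. By concavity of $\F$ and Lemma \ref{lem:smooth}(i)--(ii),
\begin{align*}
\F(W+\phi)-\F(W)&\ge\frac13\sum_{l=1}^3\big[\F(W+3\phi^{(l)})-\F(W)\big]\\
&\ge-3\omega^2\bth^\top\bH\bth+\tfrac12\E_\p\phi^{(2)}(\z)+\tfrac12\E_\p\phi^{(3)}(\z)-\eps r.
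\end{align*}
Lemma \ref{lem:smooth}(iii), applied at $\x_\sigma$, gives
\[
\tfrac12\E_\p\phi^{(2)}(\z)\ge\omega J\ip{\bde}{\x_\sigma-\y}-3\eps J,\qquad \tfrac12\E_\p\phi^{(3)}(\z)\ge\tfrac J3v-\eps J.
\]
Also, $\phi^{(3)}(\bu)\le Jh_\sigma(\bu)\le JC$, by convexity and $h_\sigma(\bu_\sigma)=0$. Comparing with \eqref{eq:Q}, we obtain
\begin{equation}\label{eq:drift}
\omega Q+\frac J3v\le\F(W+\phi)-\F(W)-\phi(\bu)+JC+\frac{36\omega^2\tau J}M+2\eps r.
\end{equation}

Now number the blocks of the stage $1,\dots,K$, and let $\bu^k$ be the first comparator of block $k$. Let $W_1=0$, and let $W_{k+1}$ be the updated function after block $k$, before any restart. The function $\frac M2\|\cdot\|^2-\ip{\p}{\cdot}$ is $(M+\|\p\|)$-Lipschitz on $\X$, and $\X$ has diameter at most $1$. The update rule therefore implies
\[
\F(W_{k+1})\ge\F(W_k+\tilde\phi_k)-\E[\|\p\|-M]_+.
\]
Gaussian concentration \cite{blm} states that $\Pr(\|\p\|>\nu(\sqrt d+a))\le e^{-a^2/2}$. So the last expectation is at most $\nu\int_\kappa^\infty e^{-a^2/2}da\le\nu\eps/\kappa=6\eps r$.

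Each $W_k$ is $2M$-Lipschitz, and $W_{k+1}\le W_k+\tilde\phi_k$. Since $\E\p=\mathbf0$, it follows that
\[
\F(W_{K+1})\le\frac M2+W_{K+1}(\bu^K)\le\frac M2+\sum_k\tilde\phi_k(\bu^k)+2M(P-1).
\]
Moreover, $\F(W_1)\ge-\E\|\p\|\ge-M$. Summing \eqref{eq:drift}, and using \eqref{eq:round} twice per block and $KJ\le2T$, gives
\[
\omega\sum_kQ_k+\frac J3\sum_kv_k\le2MP+\frac{72\omega^2\tau T}M+(JP+10\eps rK).
\]
The second term is at most $MP$, since $\omega\le\omega_0$. The last term is at most $MP$, since $\eps K\le1$ and $M\ge12r$. \qed

\subsection{Proof of Lemma \ref{lem:restart}}
Consider one copy, and number its stages $0,1,\dots,l^*$. Stage $l$ has weight $2^{-l}\omega_0$. Every stage $l<l^*$ ends in a restart, so $J\sum_kv_k\ge6\Gamma$ in that stage. By Lemma \ref{lem:stage}, it has $\sum_kQ_k\le-2^l\Gamma/\omega_0$. The last stage has $\sum_kQ_k\le2^{l^*}\Gamma/\omega_0$. Over all blocks of the copy,
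\[
\sum_kQ_k\le\frac\Gamma{\omega_0}\Big(2^{l^*}-\sum_{l<l^*}2^l\Big)=\frac\Gamma{\omega_0}.
\]
Adding the two copies and applying Lemma \ref{lem:block} proves the regret bound.

For $l<l^*$, the bound $Q_k\ge-6J$ gives $2^l\Gamma\le12T$. Since $\Gamma\ge6J\ge24$, we get $2^l\le T/2$. There are thus at most $\log_2(2T)$ stages. In each of them, $J\sum_k\tilde v_k\le6\Gamma+J$. By \eqref{eq:round}, $J\sum_kv_k\le6\Gamma+2J\le7\Gamma$. Adding over stages and copies and applying Lemma \ref{lem:block} proves the violation bound. \qed

\section{Proof of Theorem \ref{thm:upper}}
If $T<J$, then \eqref{eq:main} follows from the trivial bound $T$. Otherwise we apply Lemma \ref{lem:restart}. By \eqref{eq:par2},
\[
\frac{2\Gamma}{\omega_0}=\max\big\{8MP,\ 8\sqrt{72\tau TP}\big\}\le8MP+68\sqrt{\tau TP}.
\]
Since $JP+2\le MP$ and $14\Gamma=56MP$, this proves \eqref{eq:main}.

For the variant, \eqref{eq:short} is trivial if $T<JP$, so let $T\ge JP$. Take $Q=\ip{\bth}{\y-\bu}$. The conclusions of Lemma \ref{lem:block} hold by convexity and the uniformity of $\sigma$. Put $\bar K=2T/J\ge P$, so that $\eta=\sqrt{P/\bar K}$. The direction $\mathbf d_k=\omega\tilde\bth_k/J+\tilde\bc_k$ has norm at most $3$. Nonexpansiveness of the projection gives
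\[
\ip{\mathbf d_k}{\y_k-\bu^k}\le\frac{\|\y_k-\bu^k\|^2-\|\y_{k+1}-\bu^k\|^2}{2\eta}+\frac{9\eta}2.
\]
Since $\|\y_{k+1}-\bu^{k+1}\|^2-\|\y_{k+1}-\bu^k\|^2\le2\|\bu^{k+1}-\bu^k\|$, the sum over a stage is at most $P/\eta+9\eta\bar K/2=5.5\sqrt{P\bar K}$. Removing the rounding adds at most $2\eps\bar K\le1$. By convexity, $v_k\le\ip{\bc_k}{\y_k-\bu^k}+C_k$. Therefore
\[
\omega\sum_kQ_k+J\sum_kv_k\le J\big(5.5\sqrt{P\bar K}+P\big)\le10\sqrt{JTP}=\Gamma.
\]
So the conclusion of Lemma \ref{lem:stage} holds. Lemma \ref{lem:restart}, with $JP+2\le2\sqrt{JTP}$, gives \eqref{eq:short}. \qed

\section{Proof of Theorem \ref{thm:lower}}
We construct random instances. A lower bound on the expected cost then holds for at least one fixed instance.

Each instance has $P$ independent \emph{epochs}. An epoch has $K$ \emph{phases} of $L$ rounds each. Unused rounds at the end have zero functions. The minimizer is constant in each epoch, so its path length is at most $P-1$. When analyzing an epoch, we fix the earlier epochs and all of the protocol's randomness.

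Suppose that for all $K\le K_0$ and $L\le L_0$ we have an epoch with expected cost at least $aL\sqrt K$. Choose $L=\min\{L_0,\lfloor T/P\rfloor\}$ and $K=\min\{K_0,\lfloor T/(PL)\rfloor\}$. The total expected cost is then at least
\begin{equation}\label{eq:epochs}
aPL\sqrt K\ge\frac a2\min\big\{T,\ \sqrt{L_0TP},\ L_0\sqrt{K_0}\,P\big\}.
\end{equation}
We will also use the following consequence of the distance between $\cA$ and $\cB$. If $L\le\lceil\tau/2\rceil$, then data first revealed to $\cA$ in a phase cannot affect the actions of $\cB$ in that phase.

\subsection{Proof of (i)}
In phase $k$, the agents in $\cA$ receive $f_{i,t}=g_{i,t}=e_k$, and all other agents receive zero functions. Here $e_k\ge0$ is convex and $1$-Lipschitz, and all $e_k$ in the epoch vanish at a common point $\bu\in\X$. Thus $\bu$ solves \eqref{eq:bench} throughout the epoch, and $\Reg_T=\Fit_T$. Let $\bar\x_k$ be the average action of the agents in $\cB$ over phase $k$. By convexity, the cost of the epoch is at least $\frac L{16}\sum_ke_k(\bar\x_k)$. We give two constructions.

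\medskip\noindent\textbf{Latency.} Let $K\le d$ and $L\le\lceil\tau/2\rceil$. The first $K$ coordinates of $\bu$ are independent and uniform on $\{\pm1/(2\sqrt K)\}$, and the others are zero. Let $e_k(\x)=|x_k-u_k|$. Since $\bar\x_k$ is independent of $u_k$, we have $\E e_k(\bar\x_k)\ge1/(2\sqrt K)$. So \eqref{eq:epochs} holds with $a=1/32$, $K_0=d$ and $L_0=\lceil\tau/2\rceil$.

\medskip\noindent\textbf{Bandwidth.} Put
\[
d'=\lfloor d/2\rfloor,\qquad\lambda=\log_2(20d),\qquad L_0=\Big\lfloor\frac{d'}{192\lambda b}\Big\rfloor,
\]
and suppose $L_0\ge1$. Let $K\le d'$, $L\le L_0$, $\rho=1/(20\sqrt K)$ and $\gamma=\rho/(16\sqrt\lambda)$. For $\x\in\R^d$, let $\x'$ be its first $K$ coordinates and $\x''$ its next $d'$ coordinates. Let $\hat\x=(\x',1/20)\in\R^{K+1}$.

Draw $\bA\in\R^{d'\times(K+1)}$ with independent $\mathcal N(0,1/d')$ entries, conditioned on $\|\bA\|\le5$. Before conditioning, $\E\|\bA\|\le1+\sqrt{(K+1)/d'}\le5/2$ \cite{vershynin}. The conditioning event therefore has probability at least $1/2$. Independently, draw $\bu'$ uniformly from $\{\pm\rho\}^K$. Set $\bu''=\bA\hat\bu$, and set the remaining coordinates of $\bu$ to zero. Then $\|\bu\|^2\le51/400$, so $\bu\in\X$. Define
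\[
e_k(\x)=\frac16\Big(\sum_{l<k}(x_l-u_l)^2+\|\x''-\bA\hat\x\|^2\Big)^{1/2}.
\]
This function is convex, is $1$-Lipschitz and vanishes at $\bu$. It depends only on $\bA$ and $u_1,\dots,u_{k-1}$. We show that keeping it small forces $\cB$ to learn $\bA$ on a subspace of dimension $\Omega(K/\lambda)$.

\emph{Step 1: many phases are both accurate and new.} Let $\mathcal E_1$ be the event that $6\sum_ke_k(\bar\x_k)\le K\gamma/4$. Let $\mathcal E_2$ be the event that $|(\bar\x_k)_k-u_k|\ge\rho$ for at least $K/2$ values of $k$. The point $\bar\x_k$ is determined by $\bA,u_1,\dots,u_{k-1}$. Hence the events that $u_k$ has the opposite sign to $(\bar\x_k)_k$, counting zero as positive, are independent with probability $1/2$. So $\Pr(\mathcal E_2)\ge1/2$. On $\mathcal E_1\cap\mathcal E_2$, there is a set $\cK$ of $k_0\ge K/4$ phases with
\begin{equation}\label{eq:good}
6e_k(\bar\x_k)\le\gamma\quad\text{and}\quad|(\bar\x_k)_k-u_k|\ge\rho,\qquad k\in\cK.
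\end{equation}

\emph{Step 2: these actions have large approximate rank.} Let $\bZ$ have columns $\bar\x_k'-\bu'$, $k\in\cK$. Write its square submatrix with rows in $\cK$ as $\bZ_1+\bZ_2$, where $\bZ_1$ is lower triangular and $\bZ_2$ is strictly upper triangular. By \eqref{eq:good}, and since the columns have norm at most $1$,
\[
|\det\bZ_1|\ge\rho^{k_0},\qquad\|\bZ_1\|\le\sqrt K,\qquad\|\bZ_2\|_F^2\le k_0\gamma^2.
\]
Let $k_1$ be the number of singular values of $\bZ_1$ that are at least $\rho/2$. Then $\rho^{k_0}\le K^{k_1/2}(\rho/2)^{k_0-k_1}$. This means $2^{k_0}\le(40K)^{k_1}$, so $k_1\ge k_0/\lambda$. At most $16k_0\gamma^2/\rho^2=k_0/(16\lambda)$ singular values of $\bZ_2$ exceed $\rho/4$. By Weyl's inequality, $\bZ_1+\bZ_2$, and hence $\bZ$, has at least $q\triangleq\lceil k_0/(2\lambda)\rceil$ singular values that are at least $\rho/4$.

Let $\hat{\mathbf X}$ and $\mathbf X''$ have columns $(\bar\x_k',1/20)$ and $\bar\x_k''$, $k\in\cK$. Then $\bZ=[\,\mathbf I,\ -20\bu'\,]\hat{\mathbf X}$, and the first factor has norm $\sqrt2$. Together with \eqref{eq:good}, this shows that
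\begin{equation}\label{eq:rank}
\hat{\mathbf X}\text{ has $q$ singular values that are at least }\rho/\sqrt{32},\qquad\|\mathbf X''-\bA\hat{\mathbf X}\|_F^2\le k_0\gamma^2.
\end{equation}

\emph{Step 3: counting messages.} Fix matrices $\hat{\mathbf X},\mathbf X''$ with the first property in \eqref{eq:rank}, and let $\bA$ be unconditioned. Let $\mathbf U,\mathbf\Sigma,\mathbf V$ contain the top $q$ left singular vectors, singular values and right singular vectors of $\hat{\mathbf X}$. The second property implies
\[
\|\mathbf X''\mathbf V\mathbf\Sigma^{-1}-\bA\mathbf U\|_F^2\le\frac{32k_0\gamma^2}{\rho^2}=\frac{k_0}{8\lambda}\le\frac q4.
\]
The matrix $\bA\mathbf U$ has $qd'$ independent $\mathcal N(0,1/d')$ entries. Among balls of a given radius, the centered one has the largest Gaussian measure \cite{anderson}. By the Chernoff bound, the probability of the last display is at most
\[
\Pr(\chi^2_{qd'}\le qd'/4)\le(e^{3/4}/4)^{qd'/2}\le e^{-qd'/4}\le2^{-Kd'/(32\lambda)}.
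\]
All agents on the $\cB$ side of the bridge hold zero functions. Their actions in the epoch are therefore determined by the $KLb$ bits that cross the bridge toward them. Including the choice of $\cK$, there are at most $2^{KLb+K}$ possible pairs $(\hat{\mathbf X},\mathbf X'')$. A union bound, with a factor $2$ for the conditioning of $\bA$, gives
\[
\Pr(\mathcal E_1\cap\mathcal E_2)\le2\cdot2^{K(Lb+1-d'/(32\lambda))}\le\frac14,
\]
because $d'/(32\lambda)\ge6Lb\ge Lb+5$. Thus $\Pr(\mathcal E_1)\le3/4$, and $\E\sum_ke_k(\bar\x_k)\ge K\gamma/96$. So \eqref{eq:epochs} holds with $a=\Omega(\lambda^{-1/2})$, $K_0=d'$ and $L_0=\Omega(d/(\lambda b))$.

\medskip\noindent\textbf{Combining the constructions.} If $d/b\le\tau$, the latency construction gives $\Omega(\Xi)$. If $d'<192\lambda b$, then $\Delta=O(\lambda\tau)$, and it gives $\Omega(\Xi/\lambda)$. In the remaining case $\Delta\le2d/b$, and the bandwidth construction gives $\Omega(\Xi/\lambda^{3/2})$. \qed

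\subsection{Proof of (ii) and (iii)}
We use losses with random signs. The difficulty is that the best point in hindsight must solve \eqref{eq:bench} in every round, without being revealed by the constraints. We hide it in a comparison of two numbers, using the small discrepancy of the greater-than function (see \cite{sy}).

Let $L\le\lceil\tau/2\rceil$, and let $\zeta_1,\dots,\zeta_K$ be independent uniform signs. In phase $k$, the agents in $\cA$ have loss $\zeta_kx_1$, and the others have loss zero. Let $\alpha\ne\alpha'$ lie in $(0,1/2]$. Throughout the epoch, one agent in $\cA$ and one in $\cB$ hold, respectively, the constraint functions
\begin{gather*}
\tfrac12\max\big\{\alpha(x_1-\tfrac14)-x_2,\ \alpha(x_1+\tfrac14)-x_3,\ |x_1|-\tfrac14\big\},\\
\tfrac12\max\big\{x_2-\alpha'(x_1-\tfrac14),\ x_3-\alpha'(x_1+\tfrac14)\big\}.
\end{gather*}
All other constraint functions are zero. A feasible point has $|x_1|\le\frac14$ and $(\alpha'-\alpha)(x_1\pm\frac14)\ge0$ for both signs. Hence $x_1=\frac14\sign(\alpha'-\alpha)$. Conversely, this $x_1$, with $x_2=\alpha(x_1-\frac14)$, $x_3=\alpha(x_1+\frac14)$ and the other coordinates zero, is a feasible point of $\X$. All feasible points have the same loss, so this point solves \eqref{eq:bench} in every round of the epoch.

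For a large integer $R$, take $(\alpha,\alpha')=(l,l')/(2R)$ with $l\ne l'\in[R]$. Let $\mu_+$ and $\mu_-$ be the distributions on $\{l'>l\}$ and $\{l'<l\}$ with masses $1/(Z_R|l-l'|)$. Here $Z_R=\sum_{k<R}(R-k)/k\ge R(\ln R-1)$. Draw $(l,l')$ from $\mu_-$ if $\sum_k\zeta_k>0$, and from $\mu_+$ otherwise. By Khintchine's inequality $\E|\sum_k\zeta_k|\ge\sqrt{K/2}$, the benchmark has expected loss at most $-\frac L{16}\sqrt{K/2}$.

Fix $j\in\cB$ and the signs, and let $Y(l,l')$ be $\sum_tf_t(\x_{j,t})$ over the epoch. Then $|Y|\le T$. The two sides of the bridge run a deterministic two-party protocol on inputs $l$ and $l'$, with at most $4^{bT}$ transcripts. The inputs that produce a given transcript form a product set, and on this set $Y$ depends only on $l'$. Hilbert's inequality \cite{hlp} states that
\[
\Big|\sum_{l\ne l'}\frac{y_lz_{l'}}{l'-l}\Big|\le\pi\|\y\|\,\|\z\|.
\]
Applying it once per transcript gives
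\[
|\E_{\mu_+}Y-\E_{\mu_-}Y|\le\frac{4^{bT}\pi RT}{Z_R}\le\frac1{100}
\]
for $R$ large enough. The expected loss of agent $j$ is therefore within $1/100$ of its value when $(l,l')\sim\mu_+$ independently of the signs. That value is zero, because the actions of $j$ in phase $k$ are then independent of $\zeta_k$. The expected regret of $j$ in the epoch is at least $\frac L{16}\sqrt{K/2}-\frac1{100}\ge L\sqrt K/30$. Now \eqref{eq:epochs}, with $K_0=T$ and $L_0=\lceil\tau/2\rceil$, proves (ii).

If $L=1$, the same argument applies to every agent, on either side of the bridge, since actions are chosen before the current loss is revealed. Averaging over the agents proves (iii). \qed

\section{Proof of Theorem \ref{thm:det}}
We adapt the orthogonal adversary of \cite{abrt}. Fix $j\in\cB$ and let $L=\lfloor(d-1)/(16b)\rfloor\ge1$. The agents in $\cA$ receive the loss $\ip{\ba_t}{\cdot}$, and all other functions are zero. We choose the vectors $\ba_t$ in $\lfloor T/L\rfloor$ phases of $L$ rounds, and set them to zero afterwards.

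At the start of a phase, let $\mathbf s$ be the sum of all earlier $\ba_t$. The actions of $j$ are determined by the bits crossing the bridge. So during the phase they lie in a known set of at most $\sum_{l<L}2^{bl}\le2^{bL}$ points. For each such point $\x$, let $\x^\circ$ be its projection onto $\mathbf s^\perp$, normalized to unit length if it is nonzero. For a uniform unit vector $\ba\in\mathbf s^\perp$, the spherical cap bound gives $\Pr(|\ip{\ba}{\x^\circ}|>1/2)\le2e^{-(d-1)/8}$. Since $bL+1\le(d-1)/8$, some unit vector $\ba\in\mathbf s^\perp$ satisfies $|\ip{\ba}{\x^\circ}|\le1/2$ for all these points.

In round $t$ of the phase, take
\[
\ba_t=\ba-\ip{\ba}{\x_{j,t}^\circ}\,\x_{j,t}^\circ.
\]
This vector has norm at most $1$, is orthogonal to both $\mathbf s$ and $\x_{j,t}$, and satisfies $\ip{\ba_t}{\ba}\ge3/4$. Agent $j$ thus has zero loss, while $\|\mathbf s\|^2$ grows by at least $(3L/4)^2$ per phase. For the final $\mathbf s$, the comparator $\bu=-\mathbf s/(2\|\mathbf s\|)$ gives
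\[
\Reg_{j,T}=\frac{|\cA|}{n}\cdot\frac{\|\mathbf s\|}2\ge\frac{3L}{32}\sqrt{\lfloor T/L\rfloor}=\Omega\big(\sqrt{dT/b}\big).
\]
Because the protocol is deterministic, the whole sequence can be computed in advance, so (B4) holds. \qed

\end{document}
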